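# MISSPECIFIED MIXTURES OF AUTOREGRESSIONS SELECT INFINITELY MANY REGIMES

Claude

*Autonomous unpublished manuscript*

Abstract. The marginal likelihood of a regime-switching autoregression treats the regimes as independent, and so fits a mixture of regressions. We prove that, for any stationary ergodic series with a first moment and a bounded conditional density, the best mixture of $p$ linear autoregressions either is the true conditional law or is strictly improved by one more component. The true law need not be approximable by mixtures. Under misspecification, BIC and every other sublinear penalty therefore select as many regimes as they are allowed. For switching autoregressions this happens as soon as the regime depends on the lagged observations, and the fitted noise variances then collapse to zero as components are added. The proof rests on a rigidity property of the Radon transform of positive measures, which fails without the first moment. Finally, we give a marginal criterion that estimates the number of regimes consistently under arbitrary switching.

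## 1. Introduction

The number of states of a hidden Markov model can be estimated without modelling the hidden chain. Gassiat (2002) proved that it is enough to penalize the likelihood of an independent mixture. Olteanu and Rynkiewicz (2012) extended the method to autoregressions with independent switches. For Markov switches, they observed that this marginal likelihood need not be a contrast, and they concluded from simulations that the estimated number of regimes diverges. The same criterion underlies the test for regime switching of Cho and White (2007). Carter and Steigerwald (2012) showed that its maximizer is inconsistent for an autoregression, which invalidates the argument for the consistency of the test in that case.

Biased parameters do not by themselves imply a diverging order. The known divergence theorems require that mixtures can approximate the truth. Leroux (1992) assumes that the true law is itself a mixture, possibly infinite. Cai, Campbell and Broderick (2021) prove that the posterior number of components diverges when the true law is in the Kullback–Leibler support of the prior and is not a finite mixture. Outside this support, Guha, Ho and Nguyen (2021) obtain, for location mixtures, contraction to a Kullback–Leibler projection, whose support may be finite or infinite.

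Mixtures of linear regressions are far from dense: with centered noise, all of them have an affine conditional mean. A Markov-switching autoregression typically lies at a positive distance from the whole class. Its projection could then be a finite mixture, and the estimated order would settle at a wrong but finite value. Our main result is that this never happens, for Markov switching or any other misspecification, when the regressors are integrable. It can happen with Cauchy-tailed regressors.

One may still ask whether regimes can be counted without a model for the switches. Ríos and Rodríguez (2008) and Kasahara and Shimotsu (2018) use the exact likelihood of a Markov chain, and Mendes (2026) treats parametric transition and gating functions. Huang and Yao (2012) estimate smoothly varying weights for a given number of components. Hojjatinia, Lagoa and Dabbene (2020) recover the coefficients of linear switched systems algebraically. We show that the number of regimes can be estimated with no Markov, mixing or stationarity assumption.

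Section 2 contains the general results. Section 3 applies them to Gaussian switching autoregressions, which proves the divergence observed by Olteanu and Rynkiewicz, and shows that the moment condition is sharp. Section 4 gives the consistent criterion. The longer proofs are in the Appendix.

## 2. Marginal likelihood for mixtures of regressions

2.1. **The observations.** Let $(Z_k,Y_k)_{k\ge1}$ be a stationary ergodic sequence in $\mathbb R^d\times\mathbb R$. We write $(Z,Y)$ for a generic term, $\mu$ for its law and $\lambda$ for the law of $Z$.

**H-1:** $\mathbb E(|Z|+|Y|)<\infty$, and $\lambda$ gives no mass to affine hyperplanes.

**H-2:** Given $Z_k$ and $(Z_j,Y_j)_{j<k}$, the variable $Y_k$ has a density bounded by a constant $C$.

In an autoregression, $Z_k=(Y_{k-1},\dots,Y_{k-d})$, and the condition on hyperplanes follows from H-2. In general $Z_k$ may contain exogenous variables or nonlinear functions of the lags.

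2.2. **The model.** The fitted noise has a density $f$, for example Gaussian, Student or Laplace.

**H-3:** $f$ is strictly positive and Lipschitz, and $|u|f(u)\to0$ as $|u|\to\infty$.

Assumptions H-1 to H-3 hold throughout Section 2. For $\theta=(a,b,\sigma)\in\Theta=\mathbb R^d\times\mathbb R\times(0,\infty)$, put
$$g_\theta(y\mid z)=\frac1\sigma f\Big(\frac{y-a^Tz-b}{\sigma}\Big).$$
Let $\mathcal G_p$ be the set of probability measures $G=\sum_{i=1}^p\pi_i\delta_{\theta_i}$ with at most $p$ atoms, and let $g_G=\sum_i\pi_ig_{\theta_i}$. The marginal log-likelihood and its limits are
$$l_n(G)=\sum_{k=1}^n\ln g_G(Y_k\mid Z_k),\qquad L(G)=\mathbb E\ln g_G(Y\mid Z),\qquad L_p=\sup_{\mathcal G_p}L,\qquad L_\infty=\sup_pL_p.$$
By H-2, $\mathbb E\,g_G(Y\mid Z)\le C$, so $L(G)$ is well defined in $[-\infty,\ln C]$.

We use two definitions.

- $\mu$ is a *$p$-mixture* if $\mu(dz,dy)=\lambda(dz)\,g_G(y\mid z)\,dy$ for some $G\in\mathcal G_p$. It is a *finite mixture* if this holds for some $p$.
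- $\mu$ is a *random-coefficient law* if it is the law of $(Z,A^TZ+B)$ for some $(A,B)$ independent of $Z$. Every finite mixture has this form.

The likelihood is unbounded, so it is maximized over compact sets $\Theta_n\subset\Theta$. We assume that each compact subset of $\Theta$ lies in $\Theta_n$ for large $n$, and that
$$\Theta_n\subset\{|a|\le r_n,\ |b|\le r_n,\ 1/r_n\le\sigma\le r_n\},\qquad \ln r_n=o(n).$$
Let $\hat G_{n,p}$ maximize $l_n$ among the elements of $\mathcal G_p$ supported by $\Theta_n$.

***Proposition 1***:

*(a) If $L_p>-\infty$, then $L$ attains its supremum on $\mathcal G_p$.*

*(b) Almost surely, $l_n(\hat G_{n,p})/n\to L_p$. If $L_p>-\infty$, then almost surely every subsequence of $(\hat G_{n,p})_n$ has a further subsequence converging weakly to a maximizer of $L$ on $\mathcal G_p$.*

*(c) For every probability $\Pi_p$ on $\mathcal G_p$, almost surely $\limsup_n\frac1n\ln\int e^{l_n}d\Pi_p\le L_p$.*

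2.3. **Strict improvement by one component.** We can now state the main result.

***Theorem 1***:
*Suppose $L_p>-\infty$. Then $L_{p+1}=L_p$ if and only if $\mu$ is a $p$-mixture.*

The theorem follows from a rigidity property, proved in the Appendix. We write Leb for Lebesgue measure on $\mathbb R$.

***Proposition 2***:
*Let $\rho$ be a positive Borel measure on $\mathbb R^d\times\mathbb R$ such that $\int g_\theta\,d\rho\le1$ for every $\theta\in\Theta$. Suppose that, for one $\theta_1\in\Theta$,*
$$\int g_{\theta_1}\,d\rho=1\qquad\text{and}\qquad\int|z|\,g_{\theta_1}\,d\rho<\infty.$$
*Then $\rho=\lambda'\otimes\mathrm{Leb}$ for a probability measure $\lambda'$ on $\mathbb R^d$.*

***Proof of Theorem 1***

If $\mu$ is a $p$-mixture, Jensen's inequality gives $L_p=L_\infty$.

Conversely, suppose $L_{p+1}=L_p$. Let $G=\sum_i\pi_i\delta_{\theta_i}$ maximize $L$ on $\mathcal G_p$, with $\pi_1>0$. For $\theta\in\Theta$ and $0<t\le1/2$, the measure $(1-t)G+t\delta_\theta$ belongs to $\mathcal G_{p+1}$, so
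$$\mathbb E\Big[\frac1t\ln\Big(1-t+t\,\frac{g_\theta}{g_G}\Big)\Big]\le0.\tag{1}$$
The integrand is at least $-2$. Letting $t\to0$, Fatou's lemma gives $\int g_\theta\,d\rho\le1$, where $d\rho=d\mu/g_G$.

Since $\sum_i\pi_i\int g_{\theta_i}d\rho=1$, we have $\int g_{\theta_1}d\rho=1$. Also $\int|z|g_{\theta_1}d\rho\le\mathbb E|Z|/\pi_1$. Proposition 2 now gives $\mu(dz,dy)=\lambda'(dz)\,g_G(y\mid z)\,dy$, and integration in $y$ shows that $\lambda'=\lambda$. ■

The inequality obtained from (1) is the gradient condition of Lindsay (1983). When the truth is a mixture, one concludes by integrating it against the true mixing measure, as in Leroux (1992). Here there is no such measure, and Proposition 2 replaces that step.

2.4. **Divergence of the estimated number of regimes.** Let $\hat p_n$ maximize
$$T_n(p)=l_n(\hat G_{n,p})-\mathrm{pen}_n(p)$$
over $p\in\{1,\dots,P\}$. We assume only that $\mathrm{pen}_n(p)=o(n)$ for each $p$.

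***Corollary 1***:
*Suppose that $\mu$ is not a finite mixture and that $L_P>-\infty$. The following statements hold almost surely.*

*(i) For every $p<P$, $\ \frac1n\big(l_n(\hat G_{n,P})-l_n(\hat G_{n,p})\big)\to L_P-L_p>0$.*

*(ii) $\hat p_n=P$ for all large $n$. This remains true if $\Theta_n$ is replaced by any fixed compact set that is large enough, depending on $\mu$ and $P$.*

*(iii) If $P$ is replaced by $P_n\to\infty$, then $\hat p_n\to\infty$.*

*(iv) Let $f$ be Gaussian and $\mathbb E(|Z|^2+Y^2)<\infty$. Consider a prior that charges every order $p$ and, given $p$, has full support in the weights and parameters. Then the posterior probability of each fixed order tends to zero exponentially fast.*

***Proof***

We have $L_{P-1}<L_P$. This is trivial if $L_{P-1}=-\infty$ and is Theorem 1 otherwise. Proposition 1(b) then gives (i) and the first part of (ii).

Now fix a compact set containing the atoms of a maximizer of $L$ on $\mathcal G_P$. It is eventually contained in $\Theta_n$, so the upper bounds $L_p$ still hold. The lower bound $L_P$ follows from the ergodic theorem. This completes (ii). Statement (iii) follows by applying (i) with every integer larger than $P$.

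In (iv), $L$ is finite and continuous in the weights and parameters, by dominated convergence. Let $m_n(p)=\int e^{l_n}d\Pi_p$, where $\Pi_p$ is the prior given $p$. Restrict the integral to a small compact neighborhood of a maximizer, then apply Jensen's inequality and the ergodic theorem. This gives $\liminf\frac1n\ln m_n(p)\ge L_p$, and by Proposition 1(c) the limit is $L_p$. The posterior probability of $p$ is at most a constant times $m_n(p)/m_n(p+1)$, and $L_p<L_{p+1}$. ■

With $P=2$, statement (i) concerns the Cho–White statistic when slopes, intercept and variance may all switch. For critical values $o(n)$, the test is consistent against every alternative satisfying our assumptions whose conditional law is not a single regression $g_\theta$. Versions that force some coefficients to be common to the regimes are not covered.

2.5. **Collapse of the fitted variances.** One might hope that the additional components cluster around the true regimes and can be merged afterwards. In fact, as components are added, the fit puts vanishing weight near every point of $\Theta$.

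***Theorem 2***:
*Suppose that $\mu$ is not a random-coefficient law and that $L_\infty>-\infty$. Let $s>0$. If $G_m$ are finitely supported and $L(G_m)\to L_\infty$, then $G_m(\sigma\ge s)\to0$. Consequently,*
$$\lim_{p\to\infty}\ \limsup_{n\to\infty}\ \hat G_{n,p}(\sigma\ge s)=0\qquad\text{almost surely.}$$

In practice the variances are often bounded below. The improvement can then stop only when all of them have reached the bound.

***Proposition 3***:
*Let $f$ be the standard Gaussian density, and let $\mathcal G_p^s$ be the set of $G\in\mathcal G_p$ supported by $\{\sigma\ge s\}$. Suppose that $G\in\mathcal G_p^s$ maximizes $L$ on $\mathcal G_{p+1}^s$ and that $L(G)>-\infty$. Then either $\mu$ is a $p$-mixture or every atom of $G$ has $\sigma=s$.*

## 3. Application to switching autoregressions with Gaussian noise

In this section $f$ is the standard Gaussian density. Let $Z_k=(Y_{k-1},\dots,Y_{k-d})$ and
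$$Y_k=(a^0_{X_k})^TZ_k+b^0_{X_k}+\sigma^0_{X_k}\varepsilon_k,\tag{2}$$
where

- $(X_k,Y_k)$ is stationary and ergodic, with $\mathbb E|Y_k|<\infty$;
- $X_k\in\{1,\dots,p_0\}$, with $\pi_i^0=\mathbb P(X_k=i)>0$;
- the parameters $\theta_i^0=(a_i^0,b_i^0,\sigma_i^0)\in\Theta$ are distinct;
- $\varepsilon_k$ is $\mathcal N(0,1)$ and independent of $(X_j)_{j\le k}$ and $(Y_j)_{j<k}$ jointly.

The switches may be Markov, semi-Markov, or driven by past observations. In the Markov case, condition (HS) of Olteanu and Rynkiewicz (2012), due to Yao and Attali (2000), provides stationarity and the first moment.

Assumptions H-1 to H-3 hold. For $G^0=\sum_i\pi_i^0\delta_{\theta_i^0}$ we have $L(G^0)\ge\mathbb E\ln\big(\pi^0_{X_k}f(\varepsilon_k)/\sigma^0_{X_k}\big)>-\infty$.

***Theorem 3***:

*(a) If $X_k$ is independent of $Z_k$, then $G^0$ maximizes $L$ among all finitely supported measures.*

*(b) Otherwise, $\mu$ is not a random-coefficient law. Hence $L_{p_0}<L_{p_0+1}<\cdots$, Corollary 1 applies for every $P\ge p_0$, and the variances collapse as in Theorem 2.*

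3.1. **Markov switches.** Let $d=1$ and suppose that $\mathbb P(X_{k+1}=j\mid X_l,Y_l,\ l\le k)=Q_{X_kj}$.

***Corollary 2***:
*If $Q$ is invertible, case (a) of Theorem 3 occurs if and only if $|a_i^0|<1$ for all $i$ and neither $b_i^0/(1-a_i^0)$ nor $(\sigma_i^0)^2/(1-(a_i^0)^2)$ depends on $i$.*

***Proof***

The condition says that the $p_0$ autoregressions have a common invariant law.

Suppose that $X_{k+1}$ and $Y_k$ are independent. For every Borel set $S$ and every $j$,
$$\sum_i\mathbb P(X_k=i,Y_k\in S)\,Q_{ij}=\pi_j^0\lambda(S)=\sum_i\pi_i^0\lambda(S)\,Q_{ij}.$$
As $Q$ is invertible, $X_k$ and $Y_k$ are independent. Given $X_k=i$, both $Y_{k-1}$ and $Y_k$ then have law $\lambda$. So $\lambda$ is invariant for each regime.

Conversely, let $\lambda_0$ be invariant for each regime. Drive (2) with the same regimes and noises, starting from an independent $Y'_0$ of law $\lambda_0$. Then $Y'_k$ has law $\lambda_0$ and is independent of $X_{k+1}$. Since $|Y_k'-Y_k|\to0$, stationarity shows that $Y_k$ is independent of $X_{k+1}$. ■

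For two regimes, $Q$ is invertible unless the switches are independent. The simulations of Olteanu and Rynkiewicz use the regression functions $0.8y-1$ and $0.3y+1$, whose invariant means are $-5$ and $10/7$. Their two dependent chains therefore fall under case (b).

The hidden Markov case of Gassiat (2002) is protected by the constraint that the *fitted* slopes vanish. If the slopes are left free, a Gaussian hidden Markov model with $p_0\ge2$ and invertible $Q$ also falls under case (b).

3.2. **An example without a first moment.** Let $d=1$ and
$$r(z,y)=\frac1\pi\Big(\frac1{1+z^2}-\frac1{1+y^2+z^2}+\frac2{4+4y^2+z^2}\Big)>0.$$
For $c>0$,
$$\int\frac{c\,dz}{\pi\,(1+(az+b)^2+c^2z^2)}=(1+b^2+a^2/c^2)^{-1/2}.$$
Taking $c=1$ and $c=1/2$, we get
$$\int r(z,az+b)\,dz=1-\frac1{\sqrt{1+b^2+a^2}}+\frac1{\sqrt{1+b^2+4a^2}}\le1,\tag{3}$$
with equality when $a=0$. Hence $f(y)r(z,y)$ is a probability density. Let the pairs $(Z_k,Y_k)$ be i.i.d. with this density.

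We have $r\le3/(\pi(1+z^2))$ everywhere, and $r\ge2/(\pi(8+z^2))$ for $|y|\le1$. So all assumptions of Section 2 hold, except that $\mathbb E|Z|^q$ is finite only for $q<1$.

By (3), $\mathbb E[g_G(Y\mid Z)/f(Y)]\le1$ for every $G$. Jensen's inequality gives $L(G)\le L(\delta_{(0,0,1)})$, so $L_p=L_1$ for all $p$. The conditional density of $Y$ is not $f$, because $r$ depends on $y$. It is not any other $g_G$ either, since that $G$ would have $L(G)>L_1$. Thus Theorem 1 is false if the first moment of $Z$ is replaced by all moments of lower order.

## 4. Estimating the number of regimes under arbitrary switching

The marginal likelihood fails because its weights are constant. We now give each observation its own weights, and use a weak norm so that they cannot overfit. This combines minimum-distance order estimation (Henna, 1985; Chen and Kalbfleisch, 1996) with a kernel distance (see Chérief-Abdellatif and Alquier, 2022).

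In this section $\{g_\theta(y\mid z),\ \theta\in\Theta\}$ is any family of conditional densities indexed by a compact metric space, and $Z_k=(Y_{k-1},\dots,Y_{k-d})$. Let $(\mathcal F_k)$ be a filtration for which $Y_k$ is $\mathcal F_k$-measurable and $(X_k,Z_k)$ is $\mathcal F_{k-1}$-measurable. Given $\mathcal F_{k-1}$, the density of $Y_k$ is $g_{\theta^0_{X_k}}(\cdot\mid Z_k)$, where $\theta_1^0,\dots,\theta^0_{p_0}\in\Theta$ are distinct. The regime may thus be any randomized, time-dependent function of the past. We assume:

**A-1:** $g_\theta(y\mid z)$ is continuous in $(\theta,z,y)$ and bounded by $C$.

**A-2:** For distinct $\theta_1,\dots,\theta_m$, the functions $g_{\theta_j}(\cdot\mid z)$ are linearly independent for Lebesgue-almost every $z$.

**A-3:** Almost surely, there is $R<\infty$ such that $\liminf_n\frac1n\#\{k\le n:X_k=i,\ |Z_k|\le R\}>0$ for every $i$.

With Gaussian noise, A-2 holds whenever the regression functions are analytic in $z$ and distinct parameters give distinct conditional densities. Assumption A-3 holds for every stationary ergodic model in which each regime has positive probability.

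Let $\mathcal H$ be the reproducing kernel Hilbert space of $e^{-|u-u'|}$ on $\mathbb R^{d+1}$, which is the Sobolev space of order $(d+2)/2$. Put
$$\Phi(u)=e^{-|u-\cdot|}\in\mathcal H,\qquad\Phi_\theta(z)=\int\Phi(z,y)\,g_\theta(y\mid z)\,dy.$$
Define
$$V_n(p)=\min\Big\|\frac1n\sum_{k=1}^n\Big(\Phi(Z_k,Y_k)-\sum_{j=1}^pw_{kj}\Phi_{\theta_j}(Z_k)\Big)\Big\|_{\mathcal H},\tag{4}$$
where the minimum is over $\theta_1,\dots,\theta_p\in\Theta$ and over probability vectors $(w_{k1},\dots,w_{kp})$, $k\le n$. For fixed $\theta_j$, this is a convex quadratic program. Like $l_n$, the criterion uses only the empirical law of the pairs $(Z_k,Y_k)$. The estimate, with no upper bound on the order, is
$$\tilde p_n=\inf\{p\ge1:\ \sqrt n\,V_n(p)\le c_n\}.$$

***Theorem 4***:
*Assume A-1 to A-3.*

*(i) For every $n$, $\ \mathbb P(\tilde p_n>p_0)\le2e^{-c_n^2/4}$.*

*(ii) If $c_n\to\infty$ and $c_n=o(\sqrt n)$, then $\tilde p_n\to p_0$ in probability. If also $c_n\ge3\sqrt{\ln\ln n}$ for large $n$, the convergence is almost sure.*

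*(iii) The parameters minimizing (4) for $p=p_0$ converge almost surely to $(\theta_i^0)$, up to labelling. For linear regimes with Gaussian noise, the error is $O_{\mathbb P}(n^{-1/2})$.*

## Appendix

A.1. **Proof of Proposition 1.** We use the compactness argument of Wald (1949) and control narrow components separately. For independent data, exponentially small scale bounds were studied by Tanaka and Takemura (2006).

*Compactification.* Map $\theta$ to the unit vector $(\alpha,\beta,\gamma,\tau)$ positively proportional to $(a,b,1,\sigma)$, and let $\bar\Theta$ be the closure of the image. Then
$$g_\theta(y\mid z)=\frac\gamma\tau f\Big(\frac{\gamma y-\alpha^Tz-\beta}\tau\Big).$$
Set $g_\theta=0$ on the boundary $\{\gamma\tau=0\}$. By H-3, the map $\theta'\mapsto g_{\theta'}(y\mid z)$ is continuous at $\theta\in\bar\Theta$ unless $\tau=0$ and $\gamma y=\alpha^Tz+\beta$. For each $\theta$, this exceptional set of points $(z,y)$ is $\mu$-null by H-1 and H-2.

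Let $\bar{\mathcal G}_p$ be the compact product of the simplex of weights with $\bar\Theta^p$. For $T\ge1$, write
$$\ln g_G=m_G^T+\ln^+(g_G/T),\qquad m^T_G=\ln\min(g_G,T).$$
When balls $U$ shrink to $G$, monotone convergence gives $\mathbb E\sup_{G'\in U}m^T_{G'}\downarrow\mathbb E\,m_G^T$. Hence $\mathbb E\,m_G^T$ is upper semicontinuous in $G$. So is $L$, because $0\le\mathbb E\ln^+(g_G/T)\le C/T$.

If the boundary components of $G$ have total weight $w$, renormalizing the others gives $L(G)\le L_p+\ln(1-w)$. So the maximum of $L$ on $\bar{\mathcal G}_p$ is $L_p$, and when it is finite every maximizer has $w=0$. This proves (a).

For a closed set $F\subset\bar{\mathcal G}_p$, a finite cover by small balls and the ergodic theorem give
$$\limsup_n\ \sup_{G\in F}\frac1n\sum_{k\le n}m_G^T(Z_k,Y_k)\le\sup_FL\qquad\text{a.s.}\tag{5}$$

*Narrow components.* By H-2 and successive conditioning, for each $G$,
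$$\mathbb E\prod_{k\le n}\max\big(1,g_G(Y_k\mid Z_k)/T\big)\le(1+C/T)^n\le e^{nC/T}.\tag{6}$$
So, for fixed $\theta$, the sum $S_n(\theta)=\sum_{k\le n}\ln^+(g_\theta(Y_k\mid Z_k)/T)$ exceeds $2nC/T$ with probability at most $e^{-nC/T}$.

By H-1, almost surely $\max_{k\le n}(|Z_k|+|Y_k|)\le n$ for large $n$. Then $S_n/n$ is Lipschitz on $\Theta_n$ with constant $O(nr_n^4)$. A net of $\Theta_n$ with mesh $n^{-2}r_n^{-4}$ has $e^{o(n)}$ points. The Borel–Cantelli lemma gives $\limsup_n\sup_{\Theta_n}S_n/n\le2C/T$ almost surely.

Since $\ln^+(g_G/T)\le\sum_i\ln^+(g_{\theta_i}/T)$, we may combine this with (5) and let $T\to\infty$:
$$\limsup_n\frac1n\sup\{l_n(G):\ G\in F,\ \theta_1,\dots,\theta_p\in\Theta_n\}\le\sup_FL\qquad\text{a.s.}\tag{7}$$

With $F=\bar{\mathcal G}_p$, this is the upper bound in (b). The lower bound is the ergodic theorem at a maximizer. Next let $F$ be the set of points at distance at least $1/j$ from all maximizers. Then $\sup_FL<L_p$, so $\hat G_{n,p}\notin F$ for large $n$. Maximizers put no weight on the boundary, and (b) follows.

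For (c), integrate (6) against $\Pi_p$. By Markov's inequality and Borel–Cantelli, the integrated product is eventually at most $e^{2nC/T}$. Combine this with (5) and let $T\to\infty$. ■

A.2. **Proof of Proposition 2.** Let $\rho_a$ be the image of $\rho$ under $(z,y)\mapsto y-a^Tz$. The family $(\rho_a)$ is the Radon transform of $\rho$, and
$$\int g_{(a,b,\sigma)}\,d\rho=\int\frac1\sigma f\Big(\frac{u-b}\sigma\Big)\rho_a(du).$$
These measures are locally finite because $f$ is continuous and positive.

*Step 1: reduction.* Integrate the inequality $\int g_{(a,b,\sigma)}d\rho\le1$ against $\varphi(b)\,db$, where $\varphi\ge0$ is continuous with compact support. Letting $\sigma\to0$, Fatou's lemma gives $\int\varphi\,d\rho_a\le\int\varphi$. Thus $\rho_a\le\mathrm{Leb}$ for every $a$.

Since $f>0$, equality at $\theta_1=(a_1,b_1,\sigma_1)$ forces $\rho_{a_1}=\mathrm{Leb}$. The change of variable $y\mapsto y-a_1^Tz$ preserves the hypotheses and the conclusion, so we may assume $a_1=0$. Then $g_{\theta_1}$ is bounded below on $\{|y|\le2\}$, and
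$$\rho_a\le\mathrm{Leb}\ \text{ for all }a,\qquad\rho_0=\mathrm{Leb},\qquad\int_{|y|\le2}|z|\,d\rho<\infty.\tag{8}$$

*Step 2: an identity for the missing mass.* Fix $a\ne0$ and write $x=a^Tz$. For integrable $\varphi\ge0$ and $t\in\mathbb R$, (8) gives
$$\Delta_\varphi(t):=\int\varphi\,d(\mathrm{Leb}-\rho_{ta})=\int\big[\varphi(y)-\varphi(y-tx)\big]\,d\rho\ \ge0.$$
Define
$$\Lambda_\delta\varphi(y)=\int_{|h|>\delta}\frac{\varphi(y)-\varphi(y-h)}{h^2}\,dh.$$
For $\eta>0$, Fubini's theorem and the substitution $h=tx$ yield
$$0\le\int_{|t|>\eta}\frac{\Delta_\varphi(t)}{t^2}\,dt=\int|x|\,\Lambda_{\eta|x|}\varphi(y)\,d\rho,\tag{9}$$
where the integrand is zero if $x=0$. Fubini's theorem applies because the absolute double integral is at most $4\|\varphi\|_1/\eta$.

If $\varphi$ is $C^2$ and $|\varphi(y)|+|\varphi''(y)|=O((1+y^2)^{-1})$, then
$$\sup_{\delta>0}|\Lambda_\delta\varphi(y)|\le\frac{K_\varphi}{1+y^2},\tag{10}$$
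and $\Lambda_\delta\varphi$ has a pointwise limit $\Lambda_0\varphi$ as $\delta\to0$. Indeed, pairing $h$ with $-h$ bounds the part $|h|\le1$ by $\sup_{|u-y|\le1}|\varphi''(u)|$. The part $|h|>1$ is at most $2|\varphi(y)|$ plus a multiple of the convolution of two Cauchy densities. The operator $\Lambda_0$ is the Fourier multiplier $\int(1-\cos\xi h)h^{-2}dh=\pi|\xi|$.

*Step 3: a global moment bound.* Take $\varphi\ge0$ of class $C^2$, supported by $[-1,1]$, with integral one. For $|y|>2$ we have $-\Lambda_\delta\varphi(y)\ge0$ for every $\delta$, and $-\Lambda_0\varphi(y)\ge(1+|y|)^{-2}$. By (9) and (10),
$$\int_{|y|>2}|x|\,\big(-\Lambda_{\eta|x|}\varphi(y)\big)\,d\rho\le K_\varphi\int_{|y|\le2}|x|\,d\rho.$$
Let $\eta\to0$. Fatou's lemma and (8) give
$$I:=\int\frac{|x|}{1+y^2}\,d\rho<\infty.$$

*Step 4: no mass is missing.* We use the logarithmic test functions that express the recurrence of the Cauchy process. For $R>1$, let
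$$\varphi_R(y)=\ln\frac{R^2+y^2}{1+y^2}=2\pi\int_1^Rq_s(y)\,ds,\qquad q_s(y)=\frac s{\pi(s^2+y^2)}.$$
Since $\hat q_s(\xi)=e^{-s|\xi|}$, we have $\Lambda_0q_s=-\pi\,\partial_sq_s$. Therefore
$$\Lambda_0\varphi_R(y)=2\pi\Big(\frac1{1+y^2}-\frac R{R^2+y^2}\Big)\le\frac{2\pi}{1+y^2}.$$
The function $\varphi_R$ satisfies (10). As $I<\infty$, we can let $\eta\to0$ in (9), by monotone convergence on the left and dominated convergence on the right:
$$\int\frac{\Delta_{\varphi_R}(t)}{t^2}\,dt\le2\pi I.$$
The bound does not depend on $R$. But $\varphi_R\uparrow\infty$ everywhere as $R\to\infty$, so $\Delta_{\varphi_R}(t)\uparrow\infty$ whenever $\rho_{ta}\ne\mathrm{Leb}$. Hence $\rho_{ta}=\mathrm{Leb}$ for almost every $t$.

This holds for every $a\neq0$, and the set $\{a:\rho_a=\mathrm{Leb}\}=\{a:\int q_1\,d\rho_a=1\}$ is Borel. By polar coordinates, $\rho_a=\mathrm{Leb}$ for almost every $a\in\mathbb R^d$.

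*Step 5: inversion.* We adapt the Fourier slice argument to an infinite measure. Let $\alpha\in C_c^\infty(\mathbb R^d)$, and let $\beta$ be a Schwartz function with $\hat\beta\in C_c^\infty(\mathbb R\setminus\{0\})$. Define a Schwartz function $\psi(a,b)$ by
$$\hat\psi(\omega,\xi)=\alpha(\omega/\xi)\,\hat\beta(\xi),$$
the right side being smooth, compactly supported and zero near $\xi=0$. The Fourier transform in $y$ of $\int\psi(a,y-a^Tz)\,da$ is $\hat\psi(\xi z,\xi)=\alpha(z)\hat\beta(\xi)$. So this integral equals $\alpha(z)\beta(y)$, and
$$\int\alpha(z)\beta(y)\,d\rho=\int da\int\psi(a,b)\,\rho_a(db)=\iint\psi=\hat\psi(0,0)=0.$$
The exchange of integrals is justified by $\rho_a\le\mathrm{Leb}$.

Since $\rho_0=\mathrm{Leb}$, the $y$-marginal of $\alpha(z)\,d\rho$ has a bounded density. We have shown that the Fourier transform of this density is supported by $\{0\}$. The density is therefore a polynomial, and being bounded it is constant.

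As $\alpha$ is arbitrary, $\rho$ is invariant under translations in $y$. Thus $\rho=\lambda'\otimes\mathrm{Leb}$, where $\lambda'=\rho(\cdot\times[0,1])$ has mass one. ■

A.3. **Proof of Theorem 2.** Write $g_m=g_{G_m}$. We may assume that every $L(G_m)$ is finite. We first construct the reverse information projection, following Li (1999). We have
$$\mathbb E\ln\cosh\Big(\frac12\ln\frac{g_m}{g_l}\Big)=L\Big(\frac{G_m+G_l}2\Big)-\frac{L(G_m)+L(G_l)}2\longrightarrow0$$
as $m,l\to\infty$. Since $\ln\cosh(u/2)\ge c\min(u^2,|u|)$ for some $c>0$, the sequence $\ln g_m$ converges in $L^1(\mu)$. Call its limit $\ln g^*$, and put
$$d\rho=d\mu/g^*,\qquad D(\theta)=\int g_\theta\,d\rho.$$

For $0<t\le1/2$ we have $\mathbb E\ln(1-t+tg_\theta/g_m)\le L_\infty-L(G_m)$. Fatou's lemma gives (1) with $g^*$ in place of $g_G$, so $D\le1$. Now $g_m/g^*\to1$ in probability and $\mathbb E[g_m/g^*]=\int D\,dG_m\le1$. Hence
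$$g_m\,d\rho\to d\mu\quad\text{in total variation.}\tag{11}$$

Suppose that $G_m(\sigma\ge s)$ does not tend to zero. Along a subsequence, the restrictions of $G_m$ to $\{\sigma\ge s\}$ converge weakly to a nonzero measure $H$ on the closure $\bar\Theta^s$ of this set in $\bar\Theta$. Let $S_R=\{g^*\ge1/R,\ |z|\le R\}$ and
$$D_R(\theta)=\int_{S_R}g_\theta\,d\rho,\qquad N_R(\theta)=\int_{S_R}|z|\,g_\theta\,d\rho.$$
We have $\rho(S_R)\le R$, and $g_\theta\le\|f\|_\infty/s$ on $\bar\Theta^s$. By the almost sure continuity established in A.1, $D_R$ and $N_R$ are continuous on $\bar\Theta^s$. Both $1-D_R$ and $N_R$ are nonnegative on all of $\Theta$, so (11) gives
$$\int(1-D_R)\,dH\le\lim_m\int(1-D_R)\,dG_m=1-\mu(S_R),\qquad\int N_R\,dH\le\mathbb E|Z|.$$

Let $R\to\infty$. For $H$-almost every $\theta$, we obtain $D(\theta)=1$ and $\int|z|g_\theta\,d\rho<\infty$. Such a $\theta$ belongs to $\Theta$, because $D$ vanishes on the boundary. Proposition 2 gives $\rho=\lambda'\otimes\mathrm{Leb}$, and $\lambda'=\lambda$ by (11).

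Let $(A_m,B_m)=(a,b+\sigma\varepsilon)$, where $(a,b,\sigma)\sim G_m$, $\varepsilon\sim f$ and $Z$ are independent. Then (11) says that $(Z,A_m^TZ+B_m)$ converges in law to $\mu$. Since $\lambda$ charges no hyperplane, compactness of the unit sphere gives, for each $R$,
$$\sup_{|(a,b)|\ge r}\lambda(|a^Tz+b|\le R)\to0\qquad(r\to\infty).$$
So for large $r$ and all $m$,
$$\mathbb P(|(A_m,B_m)|\ge r)\le2\,\mathbb P(|A_m^TZ+B_m|>R).$$
Thus $(A_m,B_m)$ is tight. Any weak limit represents $\mu$ as a random-coefficient law, which is a contradiction.

Finally, let $\eta_p$ be the supremum of $G(\sigma\ge s)$ over the maximizers $G$ of $L$ on $\mathcal G_p$. The first part shows that $\eta_p\to0$. Proposition 1(b) gives $\limsup_n\hat G_{n,p}(\sigma\ge s)\le\eta_p$ almost surely. ■

A.4. **Proof of Proposition 3.** Put $d\rho=d\mu/g_G$. As in Theorem 1, $\int g_\theta\,d\rho\le1$ whenever $\sigma\ge s$, with equality at the atoms of $G$.

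Let $\tilde\rho$ be the convolution of $\rho$, in the variable $y$, with $\mathcal N(0,s^2)$. For measurable $h\ge0$,
$$\int h(z)\,g_{(a,b,\sigma)}\,d\tilde\rho=\int h(z)\,g_{(a,b,\sqrt{\sigma^2+s^2})}\,d\rho.$$
If some atom has $\sigma_1>s$, Proposition 2 applies to $\tilde\rho$ at the point $(a_1,b_1,\sqrt{\sigma_1^2-s^2})$. So $\tilde\rho=\lambda'\otimes\mathrm{Leb}$.

For each Borel set $S\subset\mathbb R^d$, the measures $\rho(S\times\cdot)$ and $\lambda'(S)\,\mathrm{Leb}$ then have the same Gaussian convolution. After multiplication by $e^{-y^2/2s^2}$ they have the same finite two-sided Laplace transform, so they are equal. Hence $\rho=\lambda'\otimes\mathrm{Leb}$, and $\mu$ is a $p$-mixture. ■

A.5. **Proof of Theorem 3.** The conditional density of $Y$ given $Z=z$ is $\sum_iw_i(z)g_{\theta_i^0}(\cdot\mid z)$, where $w_i(z)=\mathbb P(X_k=i\mid Z_k=z)$. In case (a) this is $g_{G^0}$, and Jensen's inequality concludes.

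For (b), suppose that $\mu$ is a random-coefficient law. We show that the $w_i$ are constant. The measure $\lambda$ has a positive density, so for Lebesgue-almost every $z$,
$$A^Tz+B\ \sim\ \sum_iw_i(z)\,\mathcal N\big((a_i^0)^Tz+b_i^0,(\sigma_i^0)^2\big).\tag{12}$$
Almost every $v\in\mathbb R^d$ has the following properties, the last by Fubini's theorem:

- (12) holds at $z=mv$ for every integer $m\ge1$;
- distinct true slopes have distinct scalar products with $v$;
- $\mathbb P(A\ne a,\ (A-a)^Tv=0)=0$ for each true slope $a$.

Fix such a $v$, and a subsequence along which each $w_i(mv)$ converges to some $\pi_i$. For a true slope $a$, translate (12) at $z=mv$ by $-m\,a^Tv$ and take vague limits:
$$\mathbb P(A=a,\ B\in\cdot)=\sum_{i:\,a_i^0=a}\pi_i\,\mathcal N\big(b_i^0,(\sigma_i^0)^2\big).$$
These masses add up to one, so they determine the law of $(A,B)$. Consequently $A^Tz+B$ has density $\sum_i\pi_ig_{\theta_i^0}(\cdot\mid z)$ for every $z$.

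For almost every $z$, these $p_0$ Gaussian densities are distinct, hence linearly independent. Comparison with (12) gives $w_i=\pi_i$ almost everywhere, so $X_k$ is independent of $Z_k$. The remaining assertions follow from Section 2. ■

A.6. **Proof of Theorem 4.**

*Overestimation.* The sum
$$M_n=\sum_{k\le n}\big(\Phi(Z_k,Y_k)-\Phi_{\theta^0_{X_k}}(Z_k)\big)$$
is a martingale in $\mathcal H$. Its increments have norm at most $\sqrt2$, since $\|\Phi(u)-\Phi(u')\|^2\le2$. Theorem 3.5 of Pinelis (1994) states that a Hilbert-valued martingale started at zero, with increments bounded by $c$, satisfies $\mathbb P(\max_{k\le n}\|M_k\|\ge x)\le2e^{-x^2/(2nc^2)}$. Thus
$$\mathbb P\big(\max_{k\le n}\|M_k\|\ge x\big)\le2e^{-x^2/4n}.\tag{13}$$
The true parameters with the weights $w_{kj}=1_{\{X_k=j\}}$ give $V_n(p_0)\le\|M_n\|/n$. This proves (i).

Apply (13) with $n=2^{j+1}$ and $x=3\sqrt{2^j\ln\ln2^j}$. The bound is $O(j^{-9/8})$, so almost surely $\|M_n\|\le3\sqrt{n\ln\ln n}$ for large $n$.

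*Underestimation.* For a box $S\subset\mathbb R^d$ of volume $|S|$ and $k>d$, A-1 gives $\mathbb P(Z_k\in S\mid\mathcal F_{k-d-1})\le C^d|S|$. Apply the strong law for bounded martingale differences on each residue class modulo $d$. Almost surely, for all rational boxes,
$$\limsup_n\frac1n\#\{k\le n:Z_k\in S\}\le C^d|S|.\tag{14}$$
Fix a sample path on which (14), A-3 and $\|M_n\|/n\to0$ hold.

Let $(\theta_{j,n})$ and $(w_{kj})$ minimize (4), and put
$$\nu_{i,n}=\frac1n\sum_{k\le n}1_{\{X_k=i\}}\delta_{Z_k},\qquad\nu'_{j,n}=\frac1n\sum_{k\le n}w_{kj}\delta_{Z_k}.$$
For $h\in C_c^\infty(\mathbb R^{d+1})$, let $h_\theta(z)=\int h(z,y)g_\theta(y\mid z)\,dy=\langle h,\Phi_\theta(z)\rangle$. Then
$$\Big|\sum_{i\le p_0}\int h_{\theta_i^0}\,d\nu_{i,n}-\sum_{j\le p}\int h_{\theta_{j,n}}\,d\nu'_{j,n}\Big|\le\|h\|_{\mathcal H}\Big(V_n(p)+\frac{\|M_n\|}n\Big).\tag{15}$$

Suppose that $V_n(p)\to0$ along a subsequence. After a further extraction, $\theta_{j,n}\to\theta_j$, and the measures $\nu_{i,n}$, $\nu'_{j,n}$ converge vaguely. By (14) their limits have densities $v_i,v'_j\le C^d$. By A-3, no $v_i$ vanishes almost everywhere. Passing to the limit in (15) gives
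$$\sum_iv_i(z)\,g_{\theta_i^0}(y\mid z)=\sum_jv_j'(z)\,g_{\theta_j}(y\mid z)\qquad\text{a.e.}$$
By A-2, every $\theta_i^0$ is one of the $\theta_j$.

Hence $\liminf_nV_n(p)>0$ for $p<p_0$, which completes (ii). For $p=p_0$ we have $V_n(p_0)\to0$, and the same argument gives the convergence in (iii).

*Rate in the linear Gaussian case.* Take $p=p_0$, and choose labels minimizing $\delta_n=\max_j|\theta_{j,n}-\theta_j^0|$. By (13), it suffices to prove that $\delta_n=O(\|M_n\|/n)$ on each path fixed above.

Suppose this fails. Along a subsequence we then have $\delta_n>0$, $\|M_n\|/(n\delta_n)\to0$, $\nu_{j,n}\to v_j\,dz$ vaguely, and $(\theta_j^0-\theta_{j,n})/\delta_n\to\dot\theta_j$, with $\dot\theta_i\ne0$ for some $i$. Write $g_j=g_{\theta_j^0}$, and let $\dot g_j$ be the derivative of $g_\theta$ at $\theta_j^0$ in the direction $\dot\theta_j$. Each ratio $\dot g_j/g_j$ is a polynomial in $y$. For $j=i$, it is nonconstant for almost every $z$.

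Choose a Lebesgue point $z_0$ of $v_i$ at which $v_i(z_0)>0$, this polynomial is nonconstant, and the $g_j(\cdot\mid z_0)$ are distinct. Distinct Gaussian densities are linearly independent over polynomials. So there are $\psi,\psi_1,\dots,\psi_{p_0}\in C_c^\infty(\mathbb R)$ such that, at $z=z_0$,
$$\int\psi\,g_j\,dy=0,\qquad\int\psi\,\dot g_j\,dy=1_{\{j=i\}},\qquad\int\psi_l\,g_j\,dy=1_{\{j=l\}}.$$

For $(z,\boldsymbol\theta)$ near $(z_0,\boldsymbol\theta^0)$, there are unique coefficients $\gamma_l(z,\boldsymbol\theta)$ making $\psi-\sum_l\gamma_l\psi_l$ orthogonal to every $g_{\theta_j}(\cdot\mid z)$. They are smooth and vanish at $(z_0,\boldsymbol\theta^0)$. For smooth $\chi$ supported near $z_0$, the functions
$$h^n(z,y)=\chi(z)\Big(\psi(y)-\sum_l\gamma_l(z,\boldsymbol\theta_n)\psi_l(y)\Big)$$
are bounded in $\mathcal H$ and satisfy $h^n_{\theta_{j,n}}=0$ for all $j$. Inequality (15) therefore gives
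$$\sum_j\iint h^n\,(g_{\theta_j^0}-g_{\theta_{j,n}})\,dy\,d\nu_{j,n}=o(\delta_n).$$

Divide by $\delta_n$ and pass to the limit. As $\chi$ is arbitrary, $\sum_j\kappa_jv_j=0$ almost everywhere near $z_0$, where
$$\kappa_j(z)=\int\Big(\psi-\sum_l\gamma_l(z,\boldsymbol\theta^0)\psi_l\Big)\dot g_j\,dy.$$
The $\kappa_j$ are continuous with $\kappa_j(z_0)=1_{\{j=i\}}$, and the $v_j$ are bounded. So the averages of $v_i$ over balls shrinking to $z_0$ tend to zero. This contradicts $v_i(z_0)>0$. ■
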